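# Translation without Completion: The Sharp Noise Threshold for Matching Block-wise Overlapping Noisy Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank matrices observed through noisy overlapping blocks arise when co-occurrence data from different vocabularies are integrated. Zhou, Cai and Lu (2021) complete such a matrix from the known part of the overlap, then use the completion to translate the remaining words. We determine how far their conditions on the noise and on the known overlap can be relaxed. Consider two vocabularies of $n_1$ words that share $k\asymp n_1$ unidentified words, with standard Gaussian latent vectors of dimension $\log n_1\ll r\ll n_1$ and Gaussian noise. The best translation precision jumps from one to zero at the noise variance
$$n_1+\frac{k}{\sqrt{1-n_1^{-4k/r^2}}}.$$
Completion already becomes impossible at variance $n_1+k$, even if the overlap is known. Hence, when $r\gg\sqrt{n_1\log n_1}$, almost every shared word can be translated at noise levels far above those at which the matrix can be estimated. The threshold extends to unequal sources and to a partial dictionary, which raises the critical variance by a factor of at most $\sqrt2$.

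**Keywords:** Low-rank matrix, block-wise missingness, graph matching, information-theoretic threshold.

## 1 Introduction

Multi-source matrix integration seeks to recover a low-rank matrix from noisy principal sub-matrices. A leading example is the matrix of associations between medical concepts, of which each hospital or language supplies one block. Zhou, Cai and Lu (2021) proposed the BONMI algorithm for this problem. It aligns the spectral embeddings of two blocks on their overlap and imputes the missing entries by inner products. In their application to machine translation, a dictionary identifies only part of the overlap, and the rest is found by comparing the estimated embeddings. The last remark of their Section 3 proposes to derive translation guarantees from the completion error.

Related methods handle sequences and chains of blocks (Bishop and Yu, 2014; Zheng and Tang, 2024) or align all blocks jointly (Zheng, De and Kunisky, 2026). The last of these papers also proves detection lower bounds in rank one, in terms of the matrix of overlap sizes. In fixed rank, the threshold for estimating a spike under block-wise noise has been studied by Behne and Reeves (2022), Guionnet et al. (2022) and Mergny et al. (2024). All of these works take the overlap as known.

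Translating by permuting one co-occurrence matrix to fit another goes back to Rapp (1995), and two lines of theory on such problems are closest to ours. The first concerns $n\times n$ Gaussian matrices whose pairs of corresponding entries are independent, with correlation $\rho$. There the sharp threshold is $n\rho^2=4\log n$ (Ganassali, 2022; Wu, Xu and Yu, 2022), and Huang, Song and Yang (2024) treat partial overlap up to constant factors. In a low-rank matrix the entries are dependent, and this changes the threshold.

The second line concerns Gram matrices of correlated point clouds (Wang et al., 2022; Even et al., 2024; Niu, Schramm and Xu, 2026; arXiv:2612.35029). The dimension $\sqrt{n\log n}$ also separates two regimes in the sufficient condition of Niu, Schramm and Xu. In those models the noise is added to the latent vectors, so each matrix reveals its point cloud up to rotation. In the BONMI model the noise is added to the entries, and it can hide the point cloud altogether.

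This paper makes three contributions.

1. We find the translation threshold for two sources with its exact constant, for every rank $\log n\ll r\ll n$, with or without a dictionary. Past the threshold, even $n^{o(1)}$ guesses per word are useless.
2. We compare it with the completion threshold. The two agree when $r\ll\sqrt{n\log n}$ and separate for larger rank, so no argument based on an accurate completion can be sharp there.
3. We prove a tail bound with the exact Gaussian exponent for cycle statistics, at probabilities of order $n^{-cn}$. For large rank it gives both sides of the threshold.

Section 2 sets up the model and two estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplement.

## 2 Methodology

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The relation $a\ll b$ means $a/b\to0$, and "with high probability" means with probability $1-o(1)$. The letters $c,C$ denote positive constants that may change between lines.

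A *matching* is a set $\tau\subset[n_1]\times[n_2]$ in which no two pairs share a first or a second coordinate. Its $0/1$ matrix is $\Pi_\tau$. Throughout, $n=n_1+n_2$ and $\Lambda=n\log n$.

### 2.2 Model

In the two-source BONMI model, source $s$ contains each of $N$ words with probability $p_s$ and observes the corresponding block of a rank-$r$ matrix $W^*$ in noise. We take $W^*$ to be the Gram matrix of independent $N(0,I_r)$ vectors. Each source lists its words in random order, and a dictionary identifies $d\ge0$ randomly chosen shared words. Conditioning on the vocabulary sizes $n_1,n_2$, the overlap size $k$ and the dictionary gives the following experiment.

The dictionary $\pi_0$ is a fixed matching of size $d$. The true matching $\pi^*$ is uniform on the set $\mathcal P$ of matchings of size $k$ that contain $\pi_0$. Given $\pi^*=\pi$, there are $n-k$ distinct words. Let $R_s\in\{0,1\}^{n_s\times(n-k)}$ record which word occupies each row of source $s$, and let $R$ be $R_1$ stacked on $R_2$. These matrices depend on $\pi$. We observe
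$$W^s=X_sX_s^\top+E^s,\qquad X_s=R_sX,\qquad s=1,2. \tag{1}$$
Here $X\in\mathbb R^{(n-k)\times r}$ has independent standard normal entries. The matrices $E^s$ are symmetric, with independent centered normal entries of variance $\sigma_s^2$ above the diagonal and $2\sigma_s^2$ on it. They are independent of each other and of $X$. We denote this law by $P_\pi$. All sizes and variances are known.

**Assumption 1.** For a constant $c_0>0$, we have $k-d\ge c_0n$ and $c_0\le\sigma_1/\sigma_2\le1/c_0$.

**Assumption 2.** As $n\to\infty$, $\log n\ll r\ll n$.

For fixed $p_1,p_2$, the coherence and condition number of $W^*$ then tend to one, and $\lambda_{\min}\sim N$. Thus $W^*$ satisfies the structural assumptions of Zhou, Cai and Lu with high probability. Its eigenspace is Haar distributed, as in their simulations.

A *$K$-list estimator* is a data-dependent set $\widehat S\subset[n_1]\times[n_2]$ with at most $K$ pairs in each row. Its *precision* is
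$$|\widehat S\cap(\pi^*\setminus\pi_0)|/(k-d).$$
This is the Precision@$K$ of their experiments. An estimated matching has $K=1$.

For completion, the targets are $W_0^*=XX^\top$ and its sub-matrix $W_{12}^*=X_1X_2^\top$. The latter contains the missing block and can be indexed without knowing $\pi^*$. The *relative error* of an estimate $\widehat W$ of a target $W$ is $\|\widehat W-W\|_F/\|W\|_F$.

### 2.3 Matching by Cycle Statistics

For $h\ge0$, define
$$B_h=\begin{pmatrix}n_1/\sigma_1^2&h/(\sigma_1\sigma_2)\\ h/(\sigma_1\sigma_2)&n_2/\sigma_2^2\end{pmatrix},\qquad \theta(h)=\|B_h\|,\qquad F_L(h)=\frac{r^2}{4}\sum_{\ell=2}^L\frac{\operatorname{tr}B_h^\ell}{\ell}.$$
Collect the data and the noise in
$$A=\operatorname{diag}(W^1/\sigma_1^2,\,W^2/\sigma_2^2),\qquad H=\operatorname{diag}(E^1/\sigma_1^2,\,E^2/\sigma_2^2).$$
For a matching $\tau$ of any size, put
$$J_\tau=\begin{pmatrix}I&\Pi_\tau\\ \Pi_\tau^\top&I\end{pmatrix},\qquad f_\tau(A)=\frac r2\sum_{\ell=2}^L\frac{\operatorname{tr}(AJ_\tau)^\ell}{\ell},\qquad T_\tau(A)=\mathbb E_{H'}f_\tau(A+\mathrm iH'),$$
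where $H'$ is an independent copy of $H$. Note that $0\preceq J_\tau\preceq2I$ and $J_\pi=RR^\top$.

The function $f_\tau$ sums over closed walks that may change source at a pair of $\tau$. The real polynomial $T_\tau$ is its Wick ordering, which removes the bias due to noise. Cycle expansions of this type come from Aizenman, Lebowitz and Ruelle (1987), and Banerjee and Ma (2018) use them for spiked models.

**Algorithm 1** (for $\theta(k)<1$; parameters $L,\gamma$).

- *Step I: Listing.* If $\|A\|>6$, set $\mathcal L=\emptyset$. Otherwise let $\mathcal L$ consist of all $\pi\in\mathcal P$ such that
$$|T_\tau(A)-2F_L(|\tau|)|\le\gamma\Lambda\quad\text{for every }\tau\subseteq\pi.$$
- *Step II: Output.* Return any member of $\mathcal L$.

### 2.4 Matching by Spectral Validation

When $\theta(k)>1$, correctly pooled data have informative eigenvectors, although neither source need have any by itself. We extract them with a Bethe Hessian (Saade et al., 2014) and test them on independent noise.

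**Algorithm 2** (for $\theta(k)\ge1+\epsilon$; parameter $0<\delta<c_0$).

- *Step I: Splitting.* Add noise, scaling both variances equally, so that $\theta(k)=1+\epsilon$. Let $\alpha=(1+\epsilon/2)/(1+\epsilon)$, and let $\bar E^s$ be a fresh copy of the current noise. Form
$$W^s+\sqrt{(1-\alpha)/\alpha}\,\bar E^s\qquad\text{and}\qquad \widetilde W^s=W^s-\sqrt{\alpha/(1-\alpha)}\,\bar E^s.$$
These two copies have independent noises, with variances of order $n$. In the remaining steps $A$, $\sigma_s$ and $\theta=\theta(k)=1+\epsilon/2$ refer to the first copy.
- *Step II: Embedding.* For each $\pi\in\mathcal P$, put
$$S=\sum_s\sigma_s^{-2}R_s^\top\mathbf 1\mathbf 1^\top R_s,\qquad g=\theta^{-3/4},\qquad D=\operatorname{diag}(g^{-1}\mathbf 1+gS\mathbf 1).$$
Let $V$ contain orthonormal eigenvectors for the $r$ smallest eigenvalues of $D-R^\top AR$. Set $\widehat W_\pi=R_1VV^\top R_2^\top$.
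- *Step III: Validation.* With $c_1$ from Lemma S.5, return any $\pi$ such that
$$\Psi(\pi,\tau):=\langle\widehat W_\pi,\widetilde W^1\Pi_\tau\widetilde W^2\rangle\ge c_1\delta n^2r/2\quad\text{for every }\tau\subseteq\pi\text{ with }|\tau|\ge\delta n.$$

Both algorithms return an arbitrary member of $\mathcal P$ if no candidate qualifies.

## 3 Theoretical Analysis

We begin with the limit of completion. The criterion $\theta(k)=1$ is familiar from the fixed-rank work cited above. Here the rank grows, and the positive part does not need the overlap to be known.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and fix $\epsilon>0$.*

*(a) If $\theta(k)\le1-\epsilon$, every estimator of $W_0^*$ or of $W_{12}^*$ has relative error at least $1-o_P(1)$, even if it is given $\pi^*$.*

*(b) If $\theta(k)\ge1+\epsilon$, some estimator of $W_{12}^*$ has relative error at most $1-c$ with high probability, even if $d=0$.*

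Translation obeys the same criterion with $k$ replaced by a larger *effective overlap*,
$$k_*=\Big(k^2+\frac{k^2-d^2}{n^{4(k-d)/r^2}-1}\Big)^{1/2}. \tag{2}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $\epsilon>0$.*

*(a) If $\theta(k_*)\le1-\epsilon$ and $K=n^{o(1)}$, the precision of every $K$-list estimator tends to $0$ in probability.*

*(b) If $\theta(k_*)\ge1+\epsilon$, the precision of some estimator $\widehat\pi\in\mathcal P$ tends to $1$ in probability.*

Informally, the unknown pairs carry information $F_\infty(k)-F_\infty(d)$ and have entropy $(k-d)\log n$. The two are equal exactly when $\theta(k_*)=1$.

**Remark 3 (The noise condition).** Take $p_1=p_2=p$ fixed, $\sigma_1=\sigma_2=\sigma$ and $d=0$. Assumption 3 of Zhou, Cai and Lu then reads $\sigma^2\ll Np$. Up to factors $1+o(1)$, the critical values of $\sigma^2$ are as follows.

| Rank | Completion | Translation |
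|---|---|---|
| $\log N\ll r\ll\sqrt{N\log N}$ | $Np+Np^2$ | $Np+Np^2$ |
| $r\sim b\sqrt{N\log N}$ | $Np+Np^2$ | $Np+Np^2\big(1-e^{-4p^2/b^2}\big)^{-1/2}$ |
| $\sqrt{N\log N}\ll r\ll N$ | $Np+Np^2$ | $\tfrac12pr\sqrt{N/\log N}$ |

Their condition therefore has the right scale for completion at every rank considered, but for translation only when $r\lesssim\sqrt{N\log N}$. Their Assumption 2 permits ranks up to order $N/\log N$. At that rank, translation tolerates variance of order $(N/\log N)^{3/2}$.

The last row agrees with the threshold $k\rho^2=4\log n$ for independent entries, where $\rho\sim r/\sigma^2$ is the correlation of corresponding entries. That formula gives the wrong constant in the second row and the wrong order in the first.

**Remark 4 (The dictionary).** The BONMI analysis needs a known overlap of at least order $r\log N$, whereas Theorem 2 needs none. A dictionary also moves the threshold very little. With $x=4k\log n/r^2$, formula (2) gives $k_*^2\le k^2(1+2/x)$ for every $d$, and $k_*^2=k^2/(1-e^{-x})$ for $d=0$. The ratio is at most $2$, because $\tanh(x/2)\le x/2$. So revealing even 99% of the overlap raises the critical variance by a factor of at most $\sqrt2$. The factor is $1+o(1)$ when $r^2\ll n\log n$.

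**Remark 5 (Very small rank).** The lower bound on $r$ cannot be dropped. If $r\ll\log n$ and $\theta(k)$ is any constant, the conclusion of Theorem 2(a) holds. This is proved in Section S.2.2.

Algorithms 1 and 2 search exhaustively. With a large dictionary and a large rank, comparing raw rows on the dictionary, in the manner of Rapp (1999), comes within a constant factor of the threshold in polynomial time.

**Proposition 6.** *Let Assumptions 1 and 2 hold, with $d\ge c_0n$ and $\sigma_1\sigma_2\le c\,r\sqrt{n/\log n}$ for a sufficiently small $c$. Match words $i,j$ outside the dictionary whenever*
$$\sum_{(a,b)\in\pi_0}W^1(i,a)W^2(j,b)\ge dr/2.$$
*With high probability this recovers $\pi^*\setminus\pi_0$ exactly.*

## 4 Discussion

### 4.1 Scope and Open Questions

The lower bounds use a prior concentrated on incoherent, well-conditioned matrices, so they apply to any method designed for that class. The matching upper bounds use the Gaussian model. We have not treated vanishing sampling probabilities or more than two sources, and we do not claim that the sharp constant can be attained efficiently.

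### 4.2 Conclusion

Below rank $\sqrt{n\log n}$, almost perfect translation becomes possible as soon as the matrix can be estimated at all. Above that rank it becomes possible earlier, at noise levels where no completion is asymptotically better than the zero matrix.

---

# Technical Supplementary Material

Sections S.1–S.3 prove the main results from five lemmas, which are proved in Section S.4. We freely use Gaussian concentration, the Bernstein and Hanson–Wright inequalities, and norm bounds for Gaussian matrices (Vershynin, 2018).

Write $\sigma^2=\sigma_1\sigma_2$, $\theta=\theta(k)\asymp n/\sigma^2$ and $\theta_*=\theta(k_*)$. When $\theta<1$, put
$$F(h)=F_\infty(h),\qquad \Phi(h)=F(h)-h\log n,\qquad 0\le h\le k.$$
The function $F$ is a power series in $h$ with nonnegative coefficients, so it is convex.

We have $A=M+H$, where $M=YY^\top$ and $Y=\operatorname{diag}(X_1/\sigma_1,X_2/\sigma_2)$. The mean $M_0=\mathbb EM=\operatorname{diag}(rI/\sigma_1^2,rI/\sigma_2^2)$ satisfies $\|M_0\|=o(\theta)$ and $\|M_0\|_F=o(\theta\sqrt r)$.

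The noise $H$ is a standard Gaussian vector in the space $\mathcal H$ of symmetric block-diagonal matrices, with inner product $\langle A,A'\rangle_{\mathcal H}=\frac12\sum_s\sigma_s^2\operatorname{tr}A_sA_s'$. Let $Q$ be the law of $M_0+H$. For fixed $M$, let $\varrho_M$ be the density of $M+H$ with respect to $Q$. Completing the square gives
$$\varrho_M\varrho_{M'}=e^{\langle M-M_0,M'-M_0\rangle_{\mathcal H}}\varrho_{M+M'-M_0}. \tag{S.1}$$

Lemma S.1 defines a set $\mathcal D_\pi$ that contains $X$ with high probability. The measure $P_\pi(A\in\cdot\,,X\in\mathcal D_\pi)$ has $Q$-density $Z_\pi=\mathbb E_X[\varrho_M;\,X\in\mathcal D_\pi]$. For an independent copy $X'$ of $X$, put
$$\chi=\mathbb 1\{X,X'\in\mathcal D_\pi\}\,e^{\langle M-M_0,M'-M_0\rangle_{\mathcal H}},$$
so that $\mathbb E_QZ_\pi^2=\mathbb E\chi$. This is the usual conditional second moment (Banks et al., 2018).

Finally, $n^je^{-n}\le j!\le n^j$ for $j\le n$. Hence the number of size-$k$ matchings that contain a given size-$h$ matching is
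$$\binom{n_1-h}{k-h}\binom{n_2-h}{k-h}(k-h)!=n^{k-h}e^{O(n)}. \tag{S.2}$$

## S.1 Proof of Proposition 1

**Part (a).** Fix $\pi^*=\pi$. Both targets are sub-matrices of $XX^\top$ whose Frobenius norm is of order $n\sqrt r$ with high probability. An estimate with relative error at most $1-\delta$ has cosine at least $\sqrt\delta$ with its target. So it suffices to show, for every fixed $\delta>0$ and every statistic $U(A)$ with $\|U\|_F\le1$, that the event
$$\mathcal E=\{X\in\mathcal D_\pi,\ \langle U(A),XX^\top\rangle\ge\delta n\sqrt r\}$$
has vanishing probability.

Let $\nu_A(dX)=\mathbb 1_{\mathcal E}\,\varrho_M(A)\,P(dX)$, with total mass $z(A)$. Then $P_\pi(\mathcal E)=\mathbb E_Qz$, and
$$\delta^2n^2r\,z^2\le\Big\|\int XX^\top d\nu_A\Big\|_F^2=\iint\|X^\top X'\|_F^2\,d\nu_A\,d\nu_A.$$
The integrand is at most $4n^2r$. With $\mathcal B=\{\|X^\top X'\|_F^2>\delta^2n^2r/2\}$, it follows that $z^2\le8\delta^{-2}\nu_A^{\otimes2}(\mathcal B)$. By (S.1) and Lemma S.2,
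$$P_\pi(\mathcal E)^2\le8\delta^{-2}\,\mathbb E[\chi;\mathcal B]\le8\delta^{-2}\exp\{O(r^2)-\beta\delta^2nr/4\}\to0.$$

**Part (b).** We analyze Algorithm 2. We claim that with high probability, uniformly in $\pi\in\mathcal P$ and $\tau\subseteq\pi$,
$$\Psi(\pi,\tau)=|\tau\cap\pi^*|\,\langle\widehat W_\pi,W_{12}^*\rangle+o(n^2r). \tag{S.3}$$
Write $\widetilde W^s=X_sX_s^\top+\widetilde E^s$. Then
$$\Psi=\langle X_1^\top\widehat W_\pi X_2,\,X_1^\top\Pi_\tau X_2\rangle+\langle\widehat W_\pi,\widetilde E^1\Pi_\tau\widetilde W^2\rangle+\langle\widehat W_\pi,X_1X_1^\top\Pi_\tau\widetilde E^2\rangle.$$
Since $\|\widehat W_\pi\|_F\le\sqrt r$, Lemma S.1 shows that the first term has the form (S.3).

With high probability, $\|\widetilde W^2\|$ and $\|X_1X_1^\top\|$ are $O(n)$. Given everything but $\widetilde E^1$, the second term is then centered normal with variance $O(n^3r)$. The same holds for the third term and $\widetilde E^2$. There are $e^{O(\Lambda)}$ pairs $(\pi,\tau)$, so both terms are uniformly $O(n^2\sqrt{r\log n})=o(n^2r)$. This proves (S.3).

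By Lemma S.5 and (S.3), $\pi^*$ passes Step III. A candidate with $|\pi\setminus\pi^*|\ge\delta n$ fails at $\tau=\pi\setminus\pi^*$. Hence the output satisfies
$$|\widehat\pi\setminus\pi^*|<\delta n\quad\text{with high probability.} \tag{S.4}$$
Taking $\tau=\widehat\pi$ in (S.3) also gives $\langle\widehat W_{\widehat\pi},W_{12}^*\rangle\ge anr$, with $a=c_1\delta/3$. Therefore
$$\|an\widehat W_{\widehat\pi}-W_{12}^*\|_F^2\le\|W_{12}^*\|_F^2-a^2n^2r,$$
which proves (b). ∎

## S.2 Proof of Theorem 2

### S.2.1 Reductions

Adding noise can multiply both variances by any $t\ge1$, which divides every $\theta(h)$ by $t$. So we may assume $\theta_*=1-\epsilon$ in (a) and $\theta_*=1+\epsilon$ in (b), with $\epsilon$ as small as we wish.

For (a), we may take $\widehat S$ to be nonrandomized. Fix $\delta>0$, and let $\mathcal S_\pi$ be the set of data $A$ for which $|\widehat S(A)\cap(\pi\setminus\pi_0)|\ge\delta n$. We must show that
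$$p_{\rm succ}:=|\mathcal P|^{-1}\sum_{\pi\in\mathcal P}P_\pi(A\in\mathcal S_\pi)\to0.$$
For fixed $A$, the set $\widehat S(A)\cap(\pi\setminus\pi_0)$ takes at most $(K+1)^n=e^{o(\Lambda)}$ values as $\pi$ varies.

For (b), it suffices to find, for each $\delta>0$, an estimator with at most $\delta n$ errors with high probability. The Bayes estimator then has expected precision tending to one.

By passing to subsequences, we may assume that either $r^2=o(\Lambda)$ or $r^2\ge c\Lambda$.

### S.2.2 Small Rank

Suppose $r^2=o(\Lambda)$. Then $k_*/k\to1$, so $\theta/\theta_*\to1$, and (b) follows from (S.4).

For (a), Lemma S.2 gives $\mathbb E_QZ_\pi^2\le e^{o(\Lambda)}$. By (S.2), for each $A$ the fraction of $\pi\in\mathcal P$ with $A\in\mathcal S_\pi$ is at most $e^{-\delta\Lambda+o(\Lambda)}$. Cauchy–Schwarz, with $\pi$ uniform and $A\sim Q$, gives
$$p_{\rm succ}\le o(1)+e^{-\delta\Lambda/2+o(\Lambda)}\to0.$$

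For Remark 5, replace $\mathcal D_\pi$ by $\{\|X\|^2\le2n\}$. On this set $\|M-M_0\|_{\mathcal H}^2=O(nr)=o(\Lambda)$. So again $\mathbb E\chi\le e^{o(\Lambda)}$, and the same argument applies.

### S.2.3 Large Rank: The Size of the List

Suppose $r^2\ge c\Lambda$. Then (2) gives $k_*-k\asymp k_*\asymp r\sqrt{n/\log n}$. For $h\ge k$, the derivative of $\theta(h)$ is of order $\sigma^{-2}$, so $\theta/\theta_*$ is bounded away from one. For small $\epsilon$ we therefore have
$$\theta\le1-c,\qquad r^2\theta^2\asymp\Lambda,\qquad r/\sigma^2\to0. \tag{S.5}$$
In particular, $F(k)=O(\Lambda)$. With $a=(\sigma_1^2-n_1)(\sigma_2^2-n_2)$, expanding $\log\det(I-B_h)$ gives
$$F(k)-F(d)=\frac{r^2}4\sum_{\ell\ge2}\frac{\operatorname{tr}B_k^\ell-\operatorname{tr}B_d^\ell}{\ell}=\frac{r^2}4\log\frac{a-d^2}{a-k^2}.$$
If the variances are rescaled so that $\theta_*=1$, then $a=k_*^2$, and this quantity equals $(k-d)\log n$ by (2). Each term of the series is nonnegative and scales as $\theta_*^\ell$. So $F(k)-F(d)$ is at most $(1-\epsilon)(k-d)\log n$ in case (a), and at least $(1+\epsilon)(k-d)\log n$ in case (b). By convexity of $F$, for $d\le h\le k$,
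$$\begin{aligned}\text{case (a):}&\quad\Phi(h)-\Phi(d)\le-\epsilon(h-d)\log n,\\ \text{case (b):}&\quad\Phi(h)-\Phi(k)\le-\epsilon(k-h)\log n.\end{aligned} \tag{S.6}$$

Fix $\gamma>0$. By (S.5), we can fix $L$ so that $0\le F-F_L\le\gamma\Lambda$ on $[0,k]$.

For $X\in\mathcal D_\pi$ and any matching $\tau$, the matrices $Y^\top J_\tau Y$ and $B_{|\tau\cap\pi|}\otimes I_r$ have spectral norm $O(\theta)$. They differ by $o(\theta\sqrt r)$ in Frobenius norm. The traces of their $\ell$th powers thus differ by $o(r\theta^2)$ for $2\le\ell\le L$, and
$$f_\tau(M)=2F_L(|\tau\cap\pi|)+o(\Lambda)\quad\text{uniformly in }\tau. \tag{S.7}$$
Moreover, $M$ has rank at most $2r$ and norm at most $(1+o(1))\theta$. So for $X,X'\in\mathcal D_\pi$, the matrices $M_0$, $M$ and $M+M'-M_0$ are all admissible in Lemma S.4.

Let $\mathcal G_\pi$ be the set of $A$ for which the list of Algorithm 1 satisfies both of the following:

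1. $\pi\in\mathcal L$.
2. For every $h$, at most $\exp\{\Phi(h)-\Phi(k)+4\gamma\Lambda\}$ members $\pi'$ of $\mathcal L$ have $|\pi'\cap\pi|=h$.

We claim that $P_\pi(A\in\mathcal G_\pi)\to1$. By symmetry, this probability does not depend on $\pi$. Condition on $X\in\mathcal D_\pi$.

For $\tau\subseteq\pi$, the mean of $T_\tau$ is $2F_L(|\tau|)+o(\Lambda)$, by Lemma S.3 and (S.7). Apply Lemma S.4 to $\pm T_\tau$ with a small $\lambda$. The probability that $\|A\|\le6$ and the test at $\tau$ fails is at most $e^{-c\Lambda}$. There are only $2^k$ such $\tau$, and $\|A\|\le6$ with high probability. This gives property 1.

Next let $\pi'\in\mathcal P$, $\tau=\pi'\cap\pi$ and $h=|\tau|$. The statistic $u=T_{\pi'}-T_\tau$ has mean $o(\Lambda)$ by (S.7). If $\pi'\in\mathcal L$, then $u\ge v-2\gamma\Lambda$, where $v=2F_L(k)-2F_L(h)$. Lemma S.4 with $\lambda=1$ gives
$$P_\pi(\pi'\in\mathcal L\mid X)\le\exp\{F(h)-F(k)+3\gamma\Lambda+o(\Lambda)\}.$$
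By (S.2), there are at most $n^{k-h}e^{O(n)}$ such $\pi'$ for each $h$. Markov's inequality and a union bound over $h$ give property 2.

### S.2.4 Large Rank: Achievability

In case (b), suppose $A\in\mathcal G_{\pi^*}$. The list is nonempty by property 1. By property 2 and (S.6), none of its members has more than $4\gamma n/\epsilon$ wrong pairs. Since $\gamma$ is arbitrary, (b) follows.

### S.2.5 Large Rank: Impossibility

The second moment alone bounds $\log Z_\pi$ by about $2F(k)$, which is too large by a factor of two. We remove that factor by restricting to $\{\pi\in\mathcal L\}$.

For positive semidefinite $P,P'$ and $\ell\ge1$, we have $\operatorname{tr}(P+P')^\ell\ge\operatorname{tr}P^\ell+\operatorname{tr}P'^\ell$ (McCarthy, 1967). Apply this to $J_\pi^{1/2}MJ_\pi^{1/2}$ and $J_\pi^{1/2}M'J_\pi^{1/2}$, for $X,X'\in\mathcal D_\pi$. Subtracting $M_0$ from $M+M'$ changes $f_\pi$ by $O(r\cdot\theta\sqrt r\,\|M_0\|_F)=o(\Lambda)$. With (S.7), this gives
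$$f_\pi(M+M'-M_0)\ge4F_L(k)-o(\Lambda).$$
On the other hand, $\pi\in\mathcal L$ requires $T_\pi\le2F_L(k)+\gamma\Lambda$. Apply Lemma S.4 with $u=-T_\pi$ and $\lambda=1$. When the data have mean $M+M'-M_0$, the event $\pi\in\mathcal L$ has probability at most $\exp\{-F_L(k)+\gamma\Lambda+o(\Lambda)\}$. By (S.1) and Lemma S.2,
$$\mathbb E_Q[Z_\pi^2;\,\pi\in\mathcal L]\le\exp\{F(k)+2\gamma\Lambda+o(\Lambda)\}.$$
Put $\zeta=e^{F(k)+3\gamma\Lambda}$. Then $\mathbb E_Q[Z_\pi;\,\pi\in\mathcal L,\,Z_\pi>\zeta]\to0$, and therefore
$$p_{\rm succ}\le o(1)+\frac{\zeta}{|\mathcal P|}\,\mathbb E_Q\,\#\{\pi:A\in\mathcal G_\pi\cap\mathcal S_\pi\}. \tag{S.8}$$

The count is zero unless $\mathcal L\ne\emptyset$, which requires $T_{\pi_0}\ge2F_L(d)-\gamma\Lambda$. Under $Q$, the mean of $T_{\pi_0}$ is $f_{\pi_0}(M_0)=o(\Lambda)$. Lemma S.4 gives
$$Q(\mathcal L\ne\emptyset)\le\exp\{-F(d)+2\gamma\Lambda+o(\Lambda)\}.$$

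For fixed $A$, group the counted matchings by the value of $\widehat S(A)\cap(\pi\setminus\pi_0)$. There are $e^{o(\Lambda)}$ groups. Choose one member $\pi$ of a group. Every member of that group lies in $\mathcal L$ and shares at least $d+\delta n$ pairs with $\pi$. By property 2 for $\pi$ and (S.6), the total count is at most
$$\exp\{\Phi(d)-\Phi(k)-\epsilon\delta\Lambda+4\gamma\Lambda+o(\Lambda)\}.$$
By (S.2), $|\mathcal P|^{-1}e^{F(k)-F(d)}=e^{\Phi(k)-\Phi(d)+O(n)}$. Substituting in (S.8),
$$p_{\rm succ}\le o(1)+\exp\{(9\gamma-\epsilon\delta+o(1))\Lambda\}.$$
Choosing $\gamma<\epsilon\delta/9$ proves (a). ∎

## S.3 Proof of Proposition 6

Since $r\gg\log n$, with high probability every latent vector has squared norm in $[0.9r,1.1r]$, and any two distinct ones have inner product at most $0.1r$.

Condition on the vectors $x,y$ of words $i,j$, with squared norms in this range. The $d$ summands are independent, with mean $\langle x,y\rangle$ and sub-exponential norm $O(r+\sigma^2)$. By Bernstein's inequality, their sum is within $C(r+\sigma^2)\sqrt{d\log n}$ of $d\langle x,y\rangle$ with probability at least $1-n^{-3}$. For small $c$ and large $n$, this error is below $0.3dr$. A union bound over $(i,j)$ completes the proof. ∎

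## S.4 Details of the Proofs

### S.4.1 The Latent Vectors

**Lemma S.1.** *There is a sequence $\eta\to0$ such that, under $P_\pi$, with high probability $X$ lies in the set $\mathcal D_\pi$ defined by*
$$\|X_s^\top X_s-n_sI\|\le\eta n,\qquad\|X_1^\top\Pi_\pi X_2-kI\|\le\eta n,\qquad\big|\|X_s\|_F^2-n_sr\big|\le n\qquad(s=1,2),$$
$$\big\|X_1^\top\Pi_\tau X_2-|\tau\cap\pi|\,I\big\|_F\le\eta n\sqrt r\quad\text{for every matching }\tau.$$
*On this set, $\|X\|^2\le2n$ for large $n$.*

*Proof.* The first line consists of standard Wishart and chi-square bounds, since $r=o(n)$.

Fix $\tau$, and let $\phi(X)$ be the norm in the second line. Each entry of that matrix is a sum of at most $n$ centered terms of variance at most $2$. Each word occurs in at most two pairs of $\tau$, so each term is independent of all but two others. Hence $\mathbb E\phi^2\le6nr^2$.

On the high-probability set $\{\|X\|\le2\sqrt n\}$, the function $\phi$ is $4\sqrt n$-Lipschitz. Extend it to all $X$ with the same constant. The extension has median $O(r\sqrt n)$, and it exceeds its median by $8n\sqrt{\log n}$ with probability at most $e^{-2\Lambda}$. There are at most $e^\Lambda$ matchings, and $r\sqrt n+n\sqrt{\log n}=o(n\sqrt r)$. ∎

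**Lemma S.2.** *If $\theta\le1-c$, then for some constant $\beta>0$,*
$$\mathbb E\chi\le\exp\{2F(k)+o(r^2\theta^2)+O(r\theta)\},\qquad\mathbb E\big[\chi\,e^{\beta\|X^\top X'\|_F^2/(2n)}\big]\le e^{O(r^2)}.$$

*Proof.* Put $\Omega=R^\top MR$. For $X'\in\mathcal D_\pi$,
$$\begin{aligned}\langle M-M_0,M'-M_0\rangle_{\mathcal H}&=\sum_s\frac{\|X_s^\top X_s'\|_F^2-r\|X_s\|_F^2-r(\|X_s'\|_F^2-n_sr)}{2\sigma_s^2}\\&=\tfrac12\operatorname{tr}(X'^\top\Omega X')-\tfrac r2\operatorname{tr}\Omega+O(r\theta).\end{aligned}$$
The nonzero eigenvalues of $\Omega$ are those of $Y^\top J_\pi Y$. For $X\in\mathcal D_\pi$, the latter matrix is within $o(\theta)$ of $B_k\otimes I_r$ in spectral norm.

Now drop the restriction on $X'$ and integrate it out. This gives
$$\mathbb E[\chi\mid X]\le\exp\{\tfrac r2\operatorname{tr}\psi(\Omega)+O(r\theta)\},\qquad\psi(x)=-\log(1-x)-x.$$
Since $\psi'=O(\theta)$ on the relevant interval, $\frac r2\operatorname{tr}\psi(\Omega)=2F(k)+o(r^2\theta^2)$.

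For the second bound, the matrix of the quadratic form becomes $\Omega+\beta XX^\top/n$. It has rank at most $3r$, and norm at most $1-c/2$ for small $\beta$. The Gaussian integral is therefore $e^{O(r^2)}$. ∎

### S.4.2 Cycle Statistics

In this subsection (S.5) holds, $L$ is fixed, and all matchings have size at most $k$. All error terms are uniform over these matchings.

**Lemma S.3.** *For fixed $M\in\mathcal H$, we have $\mathbb ET_\tau(M+H)=f_\tau(M)$. Also,*
$$\operatorname{Cov}\big(T_\tau(H),T_{\tau'}(H)\big)=2F_L(|\tau\cap\tau'|)+o(\Lambda).$$

*Proof.* The product of any two entries of $H+\mathrm iH'$ has mean zero. Wick's formula gives the first claim. It also shows that
$$\mathbb E\big[\operatorname{tr}((H+\mathrm iH')J_\tau)^\ell\ \operatorname{tr}((H+\mathrm iH'')J_{\tau'})^{\ell'}\big],$$
with $H''$ a further independent copy, vanishes unless $\ell=\ell'$. In that case it is a sum over bijections between the noise factors of the two traces. Each pair of factors contributes $\sigma_s^{-2}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$ when all four indices lie in source $s$.

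Fix the bijection, and for each pair fix its source and one of the two products of deltas. The sum over indices then factors into traces of alternating products of blocks of $J_\tau$ and $J_{\tau'}$. Each trace is at most $n$ in absolute value and uses at least one of the $\ell$ factors $J_\tau$. Terms with fewer than $\ell$ traces therefore total $O(\theta^\ell/n)$.

There are $\ell$ traces exactly when each factor $J_\tau$ is joined at both ends to the same factor $J_{\tau'}$. This happens for the $2\ell$ rotations and reflections of one cycle onto the other. The inner product of the $(s,t)$ blocks of $J_\tau$ and $J_{\tau'}$ is $n_s$ if $s=t$, and $|\tau\cap\tau'|$ otherwise. After summing over sources, each of these $2\ell$ terms equals $\operatorname{tr}B_{|\tau\cap\tau'|}^\ell$. Multiply by $r^2/(4\ell^2)$ and sum over $\ell$. ∎

The next bound has the true variance in its exponent. For concave functions, bounds of this kind are due to Paouris and Valettas (2018) and Chen (2023). Our statistics are not concave, but their Hessians are small.

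**Lemma S.4.** *Let $u=\pm T_\tau$ and $v=2F_L(|\tau|)$, or let $u=T_\tau-T_{\tau'}$ and $v=2F_L(|\tau|)-2F_L(|\tau'|)$ with $\tau'\subseteq\tau$. Call $M\in\mathcal H$ admissible if $\|M\|\le3$ and $\|M\|_F\le3\theta\sqrt r$. For fixed $\lambda\in(0,1]$ and $C$, uniformly over admissible $M$ and $t\le C\Lambda$,*
$$\mathbb P\big(u(M+H)-\mathbb Eu(M+H)\ge t,\ \|M+H\|\le6\big)\le\exp\{-\lambda t+\lambda^2v/2+o(\Lambda)\}.$$

*Proof.* *Step 1: Hessian.* Differentiate each trace twice, and use $\|J_\tau\|\le2$ and $\mathbb E\|H'\|^L=O(1)$. For $U\in\mathcal H$ this gives
$$|\nabla^2u(A)[U,U]|\le Cr(1+\|A\|)^L\|U\|_F^2\le\kappa(1+\|A\|)^L\|U\|_{\mathcal H}^2,$$
where $\kappa=O(r/\sigma^2)=o(1)$.

*Step 2: Variance.* Let $\varphi(x)=u(M+x)-\mathbb Eu(M+H)$. The Gaussian Poincaré inequality and Step 1 give
$$\operatorname{Var}\big(u(M+H)-u(H)\big)\le C\kappa^2\|M\|_{\mathcal H}^2\le C(r/\sigma^2)\,r^2\theta^2=o(\Lambda).$$
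By Lemma S.3, $\operatorname{Var}\varphi(H)=v+o(\Lambda)$.

Since $\varphi$ has degree at most $L$, we have $\mathbb E\|\nabla\varphi(H)\|_{\mathcal H}^2\le L\operatorname{Var}\varphi(H)$. Gaussian hypercontractivity, applied to each partial derivative, then gives $\mathbb E\|\nabla\varphi(H)\|_{\mathcal H}^4=O(\Lambda^2)$.

*Step 3: Drift.* Write the probability in the statement as $e^{-I}$. We may assume $t\ge0$ and $I\le C\Lambda$, since otherwise the bound is immediate.

We use Föllmer's representation (Lehec, 2013). Let $\nu$ have finite relative entropy $I$ with respect to the standard Gaussian law. Then there are a filtration $(\mathcal F_s)$, a Brownian motion $(b_s)$ for it, and an adapted process $(a_s)$ such that
$$b_1+U\sim\nu,\qquad U=\int_0^1a_s\,ds,\qquad\mathbb E\int_0^1\|a_s\|_{\mathcal H}^2\,ds=2I.$$
Take $\nu$ to be the law of $H$ conditioned on the event in the statement.

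The event $\mathcal O=\{\|b_1\|\le3\}$ has probability $1-o(1)$, because $n_s/\sigma_s^2\le1$. On $\mathcal O$, both $M+b_1$ and $M+b_1+U$ lie in the convex set $\{\|A\|\le6\}$. Taylor's formula gives
$$t\le\varphi(b_1+U)\le\varphi(b_1)+\langle\nabla\varphi(b_1),U\rangle_{\mathcal H}+C\kappa\|U\|_{\mathcal H}^2.$$
Take expectations on $\mathcal O$, noting that $\mathbb E\|U\|_{\mathcal H}^2\le2I$. The first term on the right contributes $O(\sqrt\Lambda)$, and the last contributes $o(\Lambda)$. By Hölder's inequality, removing the restriction to $\mathcal O$ from the middle term costs $O(\Lambda)\,\mathbb P(\mathcal O^c)^{1/4}=o(\Lambda)$. Since $a_s$ is adapted,
$$t\le\mathbb E\int_0^1\big\langle\mathbb E[\nabla\varphi(b_1)\mid\mathcal F_s],a_s\big\rangle_{\mathcal H}\,ds+o(\Lambda).$$
The Clark–Ocone formula and the Itô isometry give
$$\mathbb E\int_0^1\big\|\mathbb E[\nabla\varphi(b_1)\mid\mathcal F_s]\big\|_{\mathcal H}^2\,ds=\operatorname{Var}\varphi(b_1).$$
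By Cauchy–Schwarz, $t\le\sqrt{2Iv}+o(\Lambda)\le I/\lambda+\lambda v/2+o(\Lambda)$, which is the claim. ∎

### S.4.3 The Pooled Embedding

**Lemma S.5.** *In Algorithm 2, there is a constant $c_1=c_1(c_0,\epsilon)>0$ such that, under $P_\pi$, with high probability $\langle\widehat W_\pi,W_{12}^*\rangle\ge c_1nr$.*

*Proof.* Here $\sigma_s^2\asymp n$ and $g^2\theta<1<g\theta$. Put $P_s=R_s^\top R_s$, and write
$$R^\top AR=\bar Y\bar Y^\top+\Xi,\qquad\bar Y=(P_1X/\sigma_1,\ P_2X/\sigma_2),\qquad\Xi=R^\top HR.$$
The entries of $\Xi$ on and above the diagonal are independent, with off-diagonal variances $S_{ij}$. The matrix $S$ has the same nonzero eigenvalues as $B_k$. All entries of $B_k$ are of order one, so $Sw=\theta w$ for a vector $w$ with positive entries of order one.

*Step 1: $D-\Xi\succeq cI$ with high probability.* Let $q=g\mathbf 1+aw$ for a small constant $a>0$. Then
$$q_i^{-1}+(Sq)_i=D_{ii}-a(g^{-2}-\theta)w_i+O(a^2)\le D_{ii}-2c.$$
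For unit vectors $x$, compare $x^\top\Xi x$ with $2\langle x,\xi(x)\rangle$, where
$$\xi(x)=\sum_s\sigma_s^{-1}\|R_sx\|\,R_s^\top\xi_s$$
and the $\xi_s$ are independent standard Gaussian vectors. The second process has larger increments, because for any vectors $y,y'$,
$$2\big\|\|y\|y-\|y'\|y'\big\|^2-\|yy^\top-y'y'^\top\|_F^2=(\|y\|^2-\|y'\|^2)^2+2(\|y\|\|y'\|-\langle y,y'\rangle)^2\ge0.$$
For Gaussian processes with equal means, larger increments give a larger expected supremum. This is the Sudakov–Fernique inequality in the form of Vitale (2000). We apply it with the common mean $-x^\top Dx$.

Now
$$2\langle x,\xi(x)\rangle\le\sum_ix_i^2/q_i+\sum_iq_i\xi(x)_i^2.$$
The last sum is a quadratic form in $(\|R_1x\|,\|R_2x\|)$ whose coefficients have variance $O(1/n)$, and its mean is $\sum_ix_i^2(Sq)_i$. Hence $\mathbb E\lambda_{\max}(\Xi-D)\le-2c+o(1)$. Gaussian concentration completes the step.

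*Step 2: The diagonal of $G=(D-\Xi)^{-1}$.* Let $G^{(i)}$ be the inverse of $D-\Xi$ with row and column $i$ removed. It is independent of column $i$ of $\Xi$, and has norm at most $1/c$ on the event of Step 1. Also,
$$\sum_{j\ne i}|G_{jj}-G_{jj}^{(i)}|=\sum_{j\ne i}G_{ij}^2/G_{ii}\le\|G\|.$$
The Schur complement formula and Hanson–Wright therefore give, with high probability and uniformly in $i$,
$$\frac1{G_{ii}}-\frac1g=\sum_jS_{ij}(g-G_{jj})+o(1).$$
Let $y_i=(g-G_{ii})_+$. When $y_i>0$, we have $y_i\le g^2(1/G_{ii}-1/g)$. Thus $0\le y\le g^2Sy+o(1)$ entrywise. Since $g^2\|S\|<1$, it follows that $\|y\|=o(\sqrt n)$.

*Step 3: Outliers.* For $z\ge0$, let $G_z=(D-\Xi+zI)^{-1}$, and define the $2\times2$ matrix
$$\Gamma(z)_{st}=\operatorname{tr}(P_sG_zP_t)/(\sigma_s\sigma_t).$$
The matrix $X$ is independent of $\Xi$. Hanson–Wright and a net of the unit sphere in $\mathbb R^r$ give
$$\|\bar Y^\top G_z\bar Y-\Gamma(z)\otimes I_r\|=O_P(\sqrt{r/n})=o_P(1). \tag{S.9}$$
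Both matrices are $O(1)$-Lipschitz in $z$, so the $o_P(1)$ bound is uniform on bounded intervals. By Step 2, $\Gamma(0)\ge gB_k-o(1)$ entrywise. Hence $\|\Gamma(0)\|\ge g\theta-o(1)\ge1+c$.

By Sylvester's law of inertia, the number of eigenvalues of $D-\Xi-\bar Y\bar Y^\top$ below $-z$ equals the number of eigenvalues of $\bar Y^\top G_z\bar Y$ above $1$. At $z=0$ this number is at least $r$. So each column $x$ of $V$ has an eigenvalue $-z$ with $0<z\le\|\bar Y\|^2=O(1)$. Fewer than $r$ eigenvalues lie strictly below this one, so (S.9) gives $\|\Gamma(z)\|\le1+o(1)$.

*Step 4: Eigenvectors.* Put $\omega=\bar Y^\top x=(\omega_1,\omega_2)$, with $\omega_s\in\mathbb R^r$. The eigenvalue equation reads $x=G_z\bar Y\omega$. It gives $\|\omega\|\asymp1$ and, by (S.9),
$$(\Gamma(z)\otimes I_r)\,\omega=\omega+o(1).$$
Since $\|\Xi\|=O(1)$ with high probability, we have $cI\preceq G_z\preceq CI$. As $k\asymp n$, all four entries of $\Gamma(z)$ are positive and of order one. Its eigenvalues differ by at least $2\Gamma(z)_{12}$, so the smaller is at most $1-c$. Its unit leading eigenvector $e$ has both entries at least $c$.

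It follows that $\omega=e\otimes\omega_0+o(1)$ for some $\omega_0\in\mathbb R^r$ with $\|\omega_0\|\asymp1$. Therefore
$$\frac{x^\top R_1^\top X_1X_2^\top R_2x}{\sigma_1\sigma_2}=\langle\omega_1,\omega_2\rangle\ge c.$$
All these estimates are uniform over the $r$ columns of $V$. Summing over the columns proves the lemma. ∎
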